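# How Selective Can a Disk Bispectrum Be? Size Versus Sample Complexity at High Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The selective disk bispectrum (SDB) determines a generic image with $m$ disk harmonic coefficients, up to rotation, from $m-1$ real numbers. Averaging it over noisy rotated copies gives a method for multi-reference alignment. We ask how many copies are needed if one may use any complete selection of bispectrum coefficients and any inversion algorithm. We work in the limit of large noise level $\sigma$, at fixed relative error, for images of bandlimit $\lambda$ whose harmonic coefficients all have magnitude of order one. We prove that every complete selection with $m-1+r$ real numbers, $r\le m$, needs $\Omega(\sigma^6\log\lambda/\log(r+2))$ copies. Explicit selections attain this bound for $r=0$ and for $\log^2\lambda\le r\le m$, and come within a factor $O(\log\log\lambda)$ in between. The SDB needs $\Omega(\sigma^6\lambda)$ copies. At the size of the SDB, the factor $\lambda$ can therefore be lowered to $\log\lambda$ and no further. For images supported away from the boundary, we also show that the SDB needs exponentially many copies, in $n$, to detect phases above angular frequency $n$.

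## 1 Introduction

In multi-reference alignment (MRA), an image is observed many times, each time with an unknown rotation and heavy noise. The bispectrum avoids estimating the rotations. It is rotation invariant, so it can be averaged over the observations and then inverted [2].

The full disk bispectrum [3] has on the order of $m^{5/2}$ coefficients. Myers Lantow and Miolane [1] showed that a linear-size subset, the SDB, already determines a generic image, and applied it to MRA. They also observed that noise propagates through their recursive inversion, and proposed damping it.

There are three ways to seek further improvement: a better inversion, a different subset of the same size, or a slightly larger subset. We bound what each can achieve.

**Contributions.** All results concern the high-noise limit. The first two concern images whose harmonic coefficients have magnitudes in $[1/2,2]$.

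- **A lower bound for every complete selection (main contribution).** With $r\le m$ real numbers beyond the minimum, every estimator needs $\Omega(\sigma^6\log\lambda/\log(r+2))$ observations to reach any fixed relative error below one.
- **Matching selections.** A *binary ladder* has the size of the SDB and needs $O(\sigma^6\log\lambda)$ observations. A *reinforced ladder* matches the lower bound for $\log^2\lambda\le r\le m$.
- **Limits of the SDB.** On the same images, every inversion of the SDB, damped or not, needs $\Omega(\sigma^6\lambda)$ observations. On images supported in a smaller disk, its angular resolution grows at most logarithmically with the number of observations.

## 2 Background

**Disk Harmonics.** A real image $f$ on the unit disk has coefficients $a_{n,k}=\langle f,\psi_{nk}\rangle$ in the orthonormal basis $\psi_{nk}(s,\theta)=c_{nk}J_n(\lambda_{nk}s)e^{in\theta}$, where $\lambda_{nk}$ is the $k$-th positive zero of $J_n$. A rotation $R_\phi$ multiplies $a_{n,k}$ by $e^{in\phi}$, and $a_{-n,k}=(-1)^na_{n,k}^*$.

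The bandlimit $\lambda_{nk}\le\lambda$ keeps $k\le K_n$ and $|n|\le F$ (written $N_m$ in [1]). Let $V$ be the set of kept *modes* $v=(n,k)$ with $n\ge1$, and write $n_v$ for the frequency of $v$. The real dimension is $m=K_0+2|V|$. For large $\lambda$, the classical bounds $\max(n,k)<\lambda_{nk}\le\pi(k+n/2)$ give

$$F,K_0<\lambda,\qquad K_n\ge\lambda/20\ \text{ for }0\le n\le\lambda/2+1,\qquad m\asymp\lambda^2.\tag{1}$$

**Selections.** Up to sign and conjugation, a bispectrum coefficient is a product $a_ua_va_w^*$ with $n_u,n_v\ge0$ and $n_w=n_u+n_v$. Those of the form $a_{0,k}a_{0,k'}a_{0,k''}$ or $a_{0,k}|a_v|^2$ are *real*, and the others are *complex*.

A *selection* $S$ is a set of coefficients $b_j$, distinct up to sign and conjugation. It is *complete* if it determines almost every bandlimited image up to rotation. Its *size* counts one for each real coefficient and two for each complex one. Its *redundancy* is

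$$r=\operatorname{size}(S)-(m-1).$$

Complete selections have $r\ge0$ (Lemma 1). The SDB consists of the products $a_{0,1}^2a_{0,k}$ and $a_{1,1}a_{n,1}a_{n+1,k}^*$ for $n\ge0$. It has $r=0$.

**MRA at High Noise.** We observe $N$ rotated copies of $f$ in white Gaussian noise of level $\sigma$. We keep only the averages $\hat b_j$, $j\in S$, of the debiased coefficients. Debiasing replaces each product by its Wick product, for example $a_{0,k}|a_v|^2$ by $a_{0,k}(|a_v|^2-\sigma^2)$. It leaves complex coefficients unchanged.

**Proposition 1 (High-Noise Limit).** *Fix $\lambda$, $S$ and $\tau>0$. Let $\sigma\to\infty$ with $N/\sigma^6\to\tau$. Uniformly over bounded sets of images, the law of $\hat b$ converges in total variation to that of*

$$Y_j=b_j(f)+\tau^{-1/2}\xi_j,\qquad j\in S.\tag{2}$$

*The $\xi_j$ are independent centered Gaussians with $\mathbb E|\xi_j|^2\in\{1,2,6\}$. They are real for real coefficients and circular for complex ones.*

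We work in model (2) from now on. Let $\mathcal F$ be the class of real bandlimited images with $1/2\le|a_{n,k}|\le2$ for all kept $(n,k)$.

**Definition 1 (Sample Complexity).** For $\varepsilon\in(0,1)$, let $\tau_\varepsilon(S)$ be the infimum of the $\tau$ for which some possibly randomized estimator $\hat f(Y)$ satisfies

$$\sup_{f\in\mathcal F}\ \mathbb E\min_\phi\frac{\|\hat f-R_\phi f\|^2}{\|f\|^2}\le\varepsilon.$$

Thus $\tau_\varepsilon$ counts observations in units of $\sigma^6$. Throughout, $c,C>0$ depend only on $\varepsilon$, and $\lambda$ is large in terms of $\varepsilon$.

## 3 Related Works

**Complete and selective bispectra.** Ma et al. [4] proved that the power spectrum and full bispectrum determine a generic image up to rotation. Selective bispectra were developed for finite groups in [5] and for the disk in [1], and are implemented and extended in [6]. We know of no earlier lower bound on how the sample complexity of an arbitrary selection grows with the bandlimit. Table 1 summarizes our bounds.

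**Sample complexity of MRA.** Bendory et al. [2] discuss error propagation in recursive inversion. Perry et al. [7] establish the $\sigma^6$ scaling in fixed dimension. Dou, Fan and Zhou [8] find the dependence on dimension for signals on the circle, using the full bispectrum. The class $\mathcal F$ is the disk analogue of their flat-spectrum class, and they also exploit the symmetry of phase errors.

**Redundancy and robustness.** The closest result in spirit is that locally testable codes require redundant tests [9]. Yin et al. [10] trim short dependencies among checks before bounding a partition function, which resembles our Lemma 4. Our proof also borrows the character expansion of the XY model, majority decoding from linearity testing [11], and the counting of additive quadruples [12]. The ladders are addition chains in the sense of [13].

| Selection | Size | $\tau_\varepsilon$ |
|---|---|---|
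| SDB [1] | $m-1$ | $\Omega(\lambda)$ |
| Any complete selection, $r\le m$ | $m-1+r$ | $\Omega(\log\lambda/\log(r+2))$ |
| Binary ladder | $m-1$ | $\Theta(\log\lambda)$ |
| Reinforced ladder, $\log^2\lambda\le r\le m$ | $\le m-1+r$ | $\Theta(\log\lambda/\log r)$ |

Table 1: **On the class $\mathcal F$ at high noise, the best minimal selection pays a logarithm of the bandlimit.**

## 4 Theory: Size Versus Sample Complexity

Proofs are in Appendices A–D.

**Theorem 1 (Lower Bound).** *Every complete selection $S$ with redundancy $r\le m$ satisfies*

$$\tau_\varepsilon(S)\ge c\,\frac{\log\lambda}{\log(r+2)}.$$

We summarize the proof. An estimator that correlates with the image must predict many invariant phases $\theta_{n_1}-\theta_{n_2}-\theta_{n_3}+\theta_{n_4}$. After $O(r^2\tau)$ coefficients are set aside, each predictable phase must be a signed sum of $O(\tau)$ measured phases. A majority argument then writes a positive fraction of all frequencies as signed sums of $O(\tau)$ terms from one pool of $O((r+1)^2\tau)$ frequencies. There are only $(r+2)^{O(\tau)}$ such sums.

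In other words, a robust selection must contain a number system with $O(\tau)$ digits. This suggests the construction.

### 4.1 Ladder Selections

**Definition 2 (Ladders).** Write $a_n=a_{n,1}$. Fix a base $B\ge2$, and let $F'=\lceil F/2\rceil$ and $D=1+\lfloor\log_BF'\rfloor$. A *rung* is a frequency $1\le n\le F'$ with exactly one nonzero digit in base $B$. Split each $n\in\{2,\dots,F\}$ as $n=n'+n''$, where

- $n''=B^t$ if $n$ is a rung, written as $n=dB^t$ with $2\le d\le B$;
- $n''$ is the lowest nonzero term in the base-$B$ expansion of $n$, for any other $n\le F'$;
- $n''=\lceil n/2\rceil$ if $n>F'$.

The *ladder* consists of

$$a_0^2a_{0,k},\qquad a_0|a_{B^{D-1}}|^2,\qquad a_{n'}a_{n''}a_n^*\ \ (n\ge2),\qquad a_0a_na_{n,k}^*\ \ (n\ge1,\ k\ge2).$$

It is *binary* if $B=2$. The *reinforced ladder* adds $a_0|a_n|^2$ for every rung $n$, and $a_{n'}a_{n''}a_{n,k}^*$ with $2\le k\le B+1$ for every rung $n\ge2$.

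**Theorem 2 (Ladder Inversion).**

1. *The binary ladder is complete, has redundancy zero, and satisfies $\tau_\varepsilon\le C\log\lambda$.*
2. *Let $\log^2\lambda\le r\le m$. The reinforced ladder with $B=\lfloor r^{1/5}\rfloor$ is complete, has redundancy at most $r$, and satisfies $\tau_\varepsilon\le C\log\lambda/\log r$.*

*Both estimators compute the harmonic coefficients in $O(m)$ operations.*

Together, the two theorems give the following.

**Corollary 1 (Tradeoff).** *Among complete selections of redundancy at most $r\le m$, the least $\tau_\varepsilon$ is of order $\log\lambda/\log(r+2)$ when $r$ is bounded or $r\ge\log^2\lambda$. It stays bounded as $\lambda\to\infty$ if and only if $r\ge\lambda^{\Omega(1)}$.*

### 4.2 Limits of the SDB

**Theorem 3 (SDB Sample Complexity).** $\tau_\varepsilon(\mathrm{SDB})\ge c\lambda$.

The SDB is recommended in [1] for centered objects, where a second obstruction appears. It links consecutive frequencies only through the harmonics $\psi_{n1}$, which concentrate near the boundary of the disk. For $0\le\rho\le1$, put

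$$q_\rho=\frac{\rho\,e^{\sqrt{1-\rho^2}}}{1+\sqrt{1-\rho^2}}.$$

This increases continuously from $0$ to $1$.

**Theorem 4 (Centered Images).** *Let $f$ be a real square-integrable image supported in the centered disk of radius $\rho<1$. Obtain $f'$ by rotating each angular component of frequency above $n\ge1$ by its own arbitrary angle. For the SDB at any bandlimit, the laws (2) under $f$ and $f'$ have total variation distance at most*

$$\sqrt\tau\,\|f\|^3\,(q_\rho+o(1))^n.$$

*The $o(1)$ term depends only on $\rho$ and $n$, and vanishes as $n\to\infty$.*

For $\rho=1/2$ and large $n$, telling $f$ from $f'$ with a fixed advantage requires $\tau\|f\|^6\ge2.4^n$.

## 5 Conclusion

Coefficients that are redundant for exact inversion can still matter under noise. On the class $\mathcal F$, a different choice of $m-1$ numbers lowers the high-noise sample complexity from $\Omega(\lambda)$ to $\Theta(\log\lambda)$, and no choice does better. Removing the logarithm takes polynomially many extra numbers, and any fixed positive power of $\lambda$ suffices.

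**Limitations.** The limit $\sigma\to\infty$ is taken at fixed $\lambda$, and we report no experiments at finite noise. For unbounded $r<\log^2\lambda$, our bounds differ by a factor of up to $O(\log\log\lambda)$. The lower bound covers fixed subsets of coefficients, and does not address linear combinations or adaptive choices. We prove no upper bound for the centered images of Theorem 4.

## Appendix A. Proofs for the Background

Let $E\subseteq S$ be the set of complex coefficients. For $b_j=a_ua_va_w^*$ in $E$, put $\partial j=\mathbf 1_u+\mathbf 1_v-\mathbf 1_w\in\mathbb Z^V$, omitting any term of frequency zero. Extend this linearly to $\partial:\mathbb Z^E\to\mathbb Z^V$. Then $\|\partial j\|_1\le3$ and $\sum_vn_v(\partial j)_v=0$.

**Lemma 1 (Dependencies).** *If $S$ is complete, then $\operatorname{rank}\ker\partial\le r$.*

*Proof.* Take an image with nonzero coefficients that $S$ determines. The selection has at least $K_0+|V|$ elements, since otherwise a nonzero change of log-magnitudes would preserve every $b_j$. Also $\operatorname{rank}\partial\ge|V|-1$, since otherwise a two-dimensional torus of phase changes would preserve every $b_j$. Hence

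$$\operatorname{size}(S)=|S|+|E|\ge(K_0+|V|)+(|V|-1+\operatorname{rank}\ker\partial).\qquad\square$$

**Proof of Proposition 1.** By invariance we may take all rotations to be trivial. Let $H$ list the real coordinates of the Wick products at unit noise. With $g_1,\dots,g_N$ independent standard Gaussian images,

$$\sqrt N\,\sigma^{-3}(\hat b-b)=N^{-1/2}\sum_{l=1}^N\big(H(g_l+f/\sigma)-\mathbb EH(g_l+f/\sigma)\big).$$

Distinct Wick monomials are orthogonal, so the covariance $\Sigma$ of $H(g_1)$ is that of $\xi$. Lyapunov's central limit theorem gives convergence in law along any bounded sequence of images.

We now apply [14, Theorem 4.1]. It states that vectors of centered Gaussian polynomials of bounded degree that converge in law also converge in total variation, provided the Gram matrix of their gradients has expected determinant bounded away from zero. Here $H$ lies in the third Wiener chaos, so that matrix tends to $3\Sigma$ in probability. Fatou's lemma gives the required bound. $\square$

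## Appendix B. Proof of the Lower Bound

Set $a_{0,k}=1$ and $a_v=e^{i\theta_v}$ for $v\in V$, with independent uniform phases. This image lies in $\mathcal F$, and its real coefficients do not depend on $\theta$. An estimator can always add noise, so we may assume $\mathbb E|\xi_j|^2=1$ for $j\in E$. Thus $Y_j=e^{i\partial j\cdot\theta}+\tau^{-1/2}\xi_j$.

Suppose an estimator has risk at most $\varepsilon$. Projecting it, we may assume it is real and bandlimited with $|\hat a_{n,k}|\le1$. Put

$$Z_v=\hat a_v^*a_v,\qquad W=\max_\phi\Big|\sum_{v\in V}Z_ve^{in_v\phi}\Big|.$$

We have $\|f\|^2=m$ and $\|\hat f-R_\phi f\|^2\ge m-2K_0-4W$. By (1), there is $\delta=\delta(\varepsilon)\in(0,1)$ with

$$\mathbb EW\ge\delta\lambda^2.\tag{3}$$

### B.1 Many Invariant Phases Are Predictable

There are fewer than $\lambda$ radial indices. By (3), some index $k$ satisfies $\mathbb E\|P\|_\infty\ge\delta\lambda$, where $P(\phi)=\sum_{n\ge1}Z_{(n,k)}e^{in\phi}$. Fix this $k$.

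A *pair* is $x=(n_1,n_2)$ with $(n_1,k),(n_2,k)\in V$. Its *difference* is $n_1-n_2$, and we set $[x]=\mathbf 1_{(n_1,k)}-\mathbf 1_{(n_2,k)}$. A *quadruple* $(x,y)$ consists of two pairs with equal difference, and $w_{xy}=[x]-[y]$. There are at most $\lambda^3$ quadruples.

For $w\in\mathbb Z^V$ define

$$\operatorname{corr}(w)=\sup_{|G|\le1}\big|\mathbb E[e^{iw\cdot\theta}G(Y)]\big|.$$

**Lemma 2 (Predictable Quadruples).** *Let $\alpha=\delta^4/4$. At least $\alpha\lambda^3$ quadruples have $\operatorname{corr}(w_{xy})\ge\alpha$.*

*Proof.* The polynomial $P^2$ has at most $2\lambda$ frequencies, so $\|P\|_\infty^4\le2\lambda\|P^2\|_2^2$ for the normalized measure on the circle. Expanding $\|P^2\|_2^2$ gives one term $e^{iw_{xy}\cdot\theta}G_{xy}(Y)$ per quadruple, with $|G_{xy}|\le1$. By Jensen's inequality, $\sum\operatorname{corr}(w_{xy})\ge2\alpha\lambda^3$. Each summand is at most one, and those below $\alpha$ contribute at most $\alpha\lambda^3$. $\square$

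### B.2 Predictable Phases Are Short Sums

Given $T\subseteq E$, a *filling* of $w\in\mathbb Z^V$ is a vector $h\in\mathbb Z^{E\setminus T}$ with $w-\partial h\in\partial\mathbb Z^T$. The fillings of $w$, if any exist, form a coset of

$$\Lambda_T=\{h|_{E\setminus T}:h\in\ker\partial\}.$$

**Lemma 3 (Character Bound).** *For $\tau\ge1$ and every $T\subseteq E$,*

$$\operatorname{corr}(w)\le\sum_{h\text{ a filling of }w}e^{-\|h\|_1/(9\tau)}.$$

*Proof.* For $j\in E\setminus T$ write $Y_j=s_je^{iy_j}$. The moduli $s_j$ are independent of each other and of $\theta$. Their density is $2\tau se^{-\tau(1+s^2)}I_0(2\tau s)$, where $I_l$ is the modified Bessel function.

Condition on these moduli and on the noise in all other coefficients. Given $\theta$, the angles $y_j-\partial j\cdot\theta$ are independent von Mises variables, with Fourier coefficients $\mu_j(l)=I_{|l|}(2\tau s_j)/I_0(2\tau s_j)\ge0$. Expanding their joint density gives

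$$\mathbb E[e^{iw\cdot\theta}G]=\sum_h\prod_j\mu_j(h_j)\int e^{ih\cdot y}\,\mathbb E_\theta\big[e^{i(w-\partial h)\cdot\theta}G\big]\,dy,$$

where $dy$ is normalized Haar measure.

For fixed $y$, the function $G$ depends on $\theta$ only through $(e^{i\partial j\cdot\theta})_{j\in T}$. By Pontryagin duality its Fourier support lies in $\partial\mathbb Z^T$. So the inner expectation vanishes unless $h$ is a filling, and it always has modulus at most one. Averaging over the moduli, it remains to show that $\mathbb E\mu_j(l)\le e^{-l/(9\tau)}$ for $l\ge1$.

Let $\pi_n=e^{-\tau}\tau^n/n!$. Integrating the power series of $I_l$ and using the log-convexity of $\Gamma$,

$$\mathbb E\mu_j(l)=e^{-\tau}\sum_{n\ge0}\frac{\tau^{n+l/2}\,\Gamma(n+l/2+1)}{n!\,(n+l)!}\le\sum_{n\ge0}\sqrt{\pi_n\pi_{n+l}}.$$

Apply Cauchy–Schwarz to $\sqrt{\pi_ne^{-tn}}$ and $\sqrt{\pi_{n+l}e^{t(n+l)}}$. This bounds the last sum by $\exp(\tau(\cosh t-1)-tl/2)$. For $t=1/(2\tau)$, the exponent is at most $0.13/\tau-l/(4\tau)\le-l/(9\tau)$. $\square$

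**Lemma 4 (Short Fillings).** *Let $\tau\ge1$, $\kappa=9\tau\log(4/\alpha)$ and $Q=8(r+1)\kappa$. There is $T\subseteq E$ with $|T|\le rQ$ such that:*

1. *distinct fillings of the same vector are at $\ell^1$ distance greater than $Q$;*
2. *every $w$ with $\operatorname{corr}(w)\ge\alpha$ has a filling with $\|h\|_1\le\kappa$.*

*Proof.* Start from $T=\emptyset$. While $\Lambda_T$ contains a nonzero vector of norm at most $Q$, add its support to $T$. Each step adds at most $Q$ elements and lowers the rank of $\Lambda_T$. By Lemma 1 there are at most $r$ steps. This proves the size bound and part 1.

The fillings of $w$ are $Q$-separated and lie in an affine space of dimension at most $r$. By comparing volumes, at most $(2l+3)^r\le5^{lr}$ of them have norm in $(lQ/2,(l+1)Q/2]$, for each $l\ge1$. In Lemma 3, the fillings of norm above $Q/2$ therefore contribute at most

$$\sum_{l\ge1}\big(5^re^{-Q/(18\tau)}\big)^l=\sum_{l\ge1}\big(5^r(\alpha/4)^{4(r+1)}\big)^l\le\alpha/2.$$

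At most one filling has norm at most $Q/2$. If $\operatorname{corr}(w)\ge\alpha$, that filling exists and contributes at least $\alpha/2$. Its norm is then at most $\kappa$. $\square$

### B.3 Short Sums Force a Number System

**Lemma 5 (Counting).** *If $\tau\ge1$, then $\log\lambda\le C\tau\log(r+2)$.*

*Proof.* Fix $T$ from Lemma 4. Call a quadruple *$t$-short* if $w_{xy}$ has a filling of norm at most $t\kappa$. For $t\le4$ this filling is unique, and we denote it by $h(x,y)$. We say that $(x,y)$ *touches* a mode $v$ if $h(x,y)$ is nonzero somewhere on

$$E_v=\{j\in E\setminus T:(\partial j)_v\ne0\}.$$

The *transpose* of $((n_1,n_2),(n_3,n_4))$ is $((n_1,n_3),(n_2,n_4))$. Transposition is an involution on quadruples and preserves $w_{xy}$.

**Step 1: Clusters.** For each difference $d$, choose a pair $x_d$ of difference $d$ that maximizes the size of

$$P_d=\{x:(x,x_d)\text{ is 1-short}\}.$$

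By Lemmas 2 and 4, at least $\alpha\lambda^3$ quadruples are 1-short. Each difference has at most $\lambda$ pairs, so $\sum_d|P_d|\ge\alpha\lambda^2$. There are fewer than $2\lambda$ differences, so at least $\alpha\lambda/2$ of them have $|P_d|\ge\alpha\lambda/4$. Every quadruple in $P_d^2$ is 2-short.

Let $\beta=\alpha^3/256$. Call a pair $x$ *rich* if $(x,y)$ is 2-short for at least $\beta\lambda$ pairs $y$. Call a quadruple *flexible* if its transpose begins with a rich pair. At most $\beta\lambda^3$ of the 2-short quadruples are not flexible.

Call $d$ *good* if $|P_d|\ge\alpha\lambda/4$ and at least three quarters of $P_d^2$ is flexible. Among the differences that meet the first condition, at most $64\beta\lambda/\alpha^2=\alpha\lambda/4$ fail the second. So at least $\alpha\lambda/4$ differences are good.

**Step 2: Hubs.** Let $\eta=\alpha^2\beta/128$. A *hub* is a mode touched by at least $\eta\lambda^3$ of the 4-short quadruples. Each such quadruple touches at most $12\kappa$ modes, so there are at most $12\kappa/\eta$ hubs.

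We claim that if $d$ is good and at least half of $P_d^2$ touches $v$, then $v$ is a hub. Indeed, at least $\alpha^2\lambda^2/64$ flexible quadruples in $P_d^2$ then touch $v$. Let $(x',y')$ be the transpose of one of them. There are at least $\beta\lambda$ pairs $x''$ for which $(x',x'')$ is 2-short. For each of these, $(x'',y')$ is 4-short, and uniqueness gives

$$h(x',y')=h(x',x'')+h(x'',y').$$

Hence $(x',x'')$ or $(x'',y')$ touches $v$. Since $y'=x'-(d,d)$, each quadruple arises in this way at most twice. At least $\eta\lambda^3$ quadruples therefore touch $v$, proving the claim.

Let $U$ consist of the hubs and the supports of all $\partial j$ with $j\in T$. Then $|U|\le C(r+1)^2\kappa$.

**Step 3: Digits.** Fix a good $d$. For $x\in P_d$ put $X_x=h(x,x_d)$, so that $X_x-X_y=h(x,y)$. Let $M$ be an integer coordinatewise median of the vectors $X_x$, and set

$$z_x=[x]-\partial(X_x-M)\in\mathbb Z^V.$$

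Then $\sum_vn_vz_x(v)=d$. Also $z_x-z_y\in\partial\mathbb Z^T$, so all the $z_x$ agree outside $U$.

We show that they vanish there. Let $v\notin U$. By Step 2, $X_x$ and $X_y$ agree on $E_v$ for more than half of the $(x,y)\in P_d^2$. A collision probability is at most the largest atom, so more than half of the $X_x$ share one restriction to $E_v$. The median $M$ has that restriction too. For these $x$ we get $z_x(v)=[x]_v$, which is nonzero for at most two $x\in P_d$. Since $|P_d|\ge4$ for large $\lambda$, the common value $z_x(v)$ is zero.

A median minimizes total $\ell^1$ distance, so

$$\sum_{x\in P_d}\|X_x-M\|_1\le\sum_{x\in P_d}\|X_x\|_1\le\kappa|P_d|.$$

Some $x$ therefore has $\|z_x\|_1\le2+3\kappa\le t$, where $t=\lceil4\kappa\rceil$.

**Step 4: Count.** Each good $d$ has given an integer vector supported on $U$, of norm at most $t$, that determines $d$. Thus

$$\frac{\alpha\lambda}4\le\binom{2|U|+t}{t}\le\Big(e\,\frac{2|U|+t}{t}\Big)^t\le\big(C(r+1)^2\big)^{5\kappa}.$$

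Taking logarithms proves the lemma. $\square$

### B.4 Proof of Theorem 1

If $\tau\ge1$, Lemma 5 is the claim. If $\tau<1$, risk $\varepsilon$ is also attainable at $\tau=1$, and Lemma 5 gives $\log\lambda/\log(r+2)\le C$. It then suffices to prove $\tau\ge c$.

Comparing the law of $Y$ with pure noise bounds the mutual information by $I(\theta;Y)\le\tau|E|\le\tau m$. Here we used $r\le m$.

Now suppose instead that $\theta$ and $Y$ are drawn independently. Given $Y$, the quantity $\operatorname{Re}\big(e^{i\phi'}\sum_vZ_ve^{in_v\phi}\big)$ is a sum of at most $\lambda^2$ independent centered terms in $[-1,1]$. Its maximum over a grid of $O(\lambda^6)$ points $(\phi,\phi')$ is at least $W-1$. By Hoeffding's lemma, $\log\mathbb Ee^{\delta W}\le\delta^2\lambda^2/2+C\log\lambda$ under this product law.

The Donsker–Varadhan inequality and (3) now give

$$\delta^2\lambda^2\le\tau m+\delta^2\lambda^2/2+C\log\lambda.$$

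Since $m\asymp\lambda^2$, this yields $\tau\ge c$. $\square$

## Appendix C. Proof of the Ladder Inversion

**Size.** A ladder has $K_0+1$ real and $|V|-1$ complex coefficients, so its redundancy is zero. In part 2 of Theorem 2, $B+1\le\lambda/20$, so the added coefficients exist by (1). There are at most $BD$ rungs, and $D\le2\log\lambda\le2\sqrt r$. Reinforcement therefore adds at most $3B^2D\le6r^{9/10}\le r$ real numbers. Moreover $D\le C\log\lambda/\log r$.

It suffices to give, for both ladders and $\tau\ge D$, an estimator with risk at most $CD/\tau$. Write $Y[\,\cdot\,]$ for the observation of a coefficient.

We estimate the sign of $a_0$ by that of $Y[a_0^3]$, which errs with probability at most $C/\tau$. Our final estimates are clipped to modulus at most $2$, so the loss is bounded. We may thus analyze the estimator that is given the true sign. We take that sign to be positive.

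**Magnitudes.** Put $\zeta_j=\log|Y_j/b_j|$. Since $|b_j|\ge1/8$, we have $|\mathbb E\zeta_j|\le C/\tau$ and $\mathbb E\zeta_j^2\le C/\tau$. To see this, expand the logarithm on the event $|Y_j/b_j-1|\le1/2$. The complement has probability at most $Ce^{-c\tau}$, and $\zeta_j$ has bounded fourth moment. Consequently, a combination of $O(D)$ of the $\zeta_j$ with bounded weights has second moment at most $C(D/\tau+D^2/\tau^2)\le CD/\tau$.

We solve for the magnitudes in the following order. Here $\ell_n=\log|\hat a_n/a_n|$, and each $\zeta$ belongs to the coefficient being used.

1. From $a_0^3$, with error $\ell_0=\zeta/3$.
2. From $a_0|a_n|^2$ wherever it is selected, with error $\ell_n=(\zeta-\ell_0)/2$.
3. For the other rungs of the binary ladder, downward from $a_n^2a_{2n}^*$, with error $\ell_n=(\zeta-\ell_{2n})/2$.
4. For non-rungs, upward from $a_{n'}a_{n''}a_n^*$, with error $\ell_n=\zeta-\ell_{n'}-\ell_{n''}$.

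For $n\le F'$, unroll rule 4. This gives fewer than $D$ terms $\pm\zeta$, plus a signed sum of the errors at the rungs in the expansion of $n$. The signs alternate, except at the last rung.

In the binary ladder, each $\zeta$ enters this signed sum with weight at most $\frac12+\frac14+\dots\le1$. In the reinforced ladder, each rung brings its own $\zeta$, and all but at most two copies of $\ell_0/2$ cancel. In both cases $\mathbb E\ell_n^2\le CD/\tau$.

**Phases.** For $n\ge2$, we measure $\arg(a_{n'}a_{n''}a_n^*)$ by $\arg Y[a_{n'}a_{n''}a_n^*]$. On the rungs of the reinforced ladder we use instead the argument of

$$A_n=\sum_{k=2}^{B+1}Y[a_{n'}a_{n''}a_{n,k}^*]\;Y[a_0a_na_{n,k}^*]^*.$$

Its mean is $a_0a_{n'}a_{n''}a_n^*\sum_{k=2}^{B+1}|a_{n,k}|^2$. The ratio $A_n/\mathbb EA_n$ has variance at most $C/(B\tau)$, and its law is invariant under conjugation.

Let $\gamma_n\in(-\pi,\pi]$ be the measurement errors. They use disjoint observations, so they are independent, and they are symmetric. Since $|\arg(1+z)|\le\pi|z|$, their variances are at most $C/\tau$. On rungs they are at most $C/(B\tau)$, which for $B=2$ is the same statement.

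Set $\hat\theta_1=0$, and let $\hat\theta_n$ be $\hat\theta_{n'}+\hat\theta_{n''}$ minus the measurement. Then $\hat\theta_n\equiv\arg a_n-n\arg a_1+u_n$ modulo $2\pi$, where

$$u_1=0,\qquad u_n=u_{n'}+u_{n''}-\gamma_n.$$

Subtracting a multiple of $n$ is only a rotation, so we consider $\omega_n=u_n-nu_{B^{D-1}}/B^{D-1}$. It obeys the same recursion and vanishes at $B^{D-1}$. Solving downward,

$$\omega_{B^t}=\sum_{l=t}^{D-2}B^{t-l-1}\sum_{d=2}^B\gamma_{dB^l},\qquad\omega_{dB^t}=d\,\omega_{B^t}-\sum_{d'=2}^d\gamma_{d'B^t}.$$

Let $n=\sum_td_tB^t\le F'$ and put $\omega_0=0$. Then $\omega_n$ equals $\sum_t\omega_{d_tB^t}$ minus fewer than $D$ non-rung errors. For $l\le D-2$, the rung error $\gamma_{dB^l}$ has weight

$$\sum_{t\le l}d_tB^{t-l-1}-\mathbf 1\{d\le d_l\}\in[-1,1].$$

For $l=D-1$ its weight is $0$ or $-1$. Therefore

$$\mathbb E\omega_n^2\le BD\cdot\frac C{B\tau}+D\cdot\frac C\tau\le\frac{CD}\tau.$$

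For $n>F'$, both $n'$ and $n''$ are at most $F'$. The bounds on $\ell_n$ and $\omega_n$ extend to these $n$ by the triangle inequality.

**Remaining modes.** For $n\ge0$ and $k\ge2$, let $b_j=a_0a_na_{n,k}^*$ and set $\hat a_{n,k}=(Y_j/(\hat a_0\hat a_n))^*$. With one angle $\phi$ common to all modes,

$$\frac{\hat a_n}{e^{in\phi}a_n}=e^{\ell_n+i\omega_n},\qquad\frac{\hat a_{n,k}}{e^{in\phi}a_{n,k}}=(Y_j/b_j)^*\,e^{-\ell_0-\ell_n+i\omega_n}.$$

After clipping, the error in each coefficient is at most $C(|\ell_0|+|\ell_n|+|\omega_n|)$, plus $C|Y_j/b_j-1|$ when $k\ge2$. Summing the second moments and using $\|f\|^2\ge m/4$ gives risk at most $CD/\tau$.

The procedure takes $O(m)$ operations. Without noise or clipping, it recovers every image with nonzero coefficients up to rotation. Both ladders are therefore complete. $\square$

## Appendix D. Proofs for the SDB

**Proof of Theorem 3.** Suppose risk $\varepsilon$ is attained at some $\tau\ge1$. We apply Lemmas 2 and 4 with $r=0$, so that $T=\emptyset$.

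For $t\ge2$, let $\chi_t(z)=\sum_{v:\,n_v\ge t}z(v)$. For a complex coefficient $b_j=a_{1,1}a_{n-1,1}a_{n,k}^*$, we have $\chi_t(\partial j)=-\mathbf 1\{t=n\}$. Any filling $h$ of the vector $w$ of a quadruple $((n_1,n_2),(n_3,n_4))$ thus satisfies

$$\|h\|_1\ge\sum_{t\ge2}|\chi_t(w)|=2\min(|n_1-n_2|,|n_1-n_3|).$$

The equality holds because $t\mapsto\chi_t(w)$ is the difference of the indicators of two intervals of length $|n_1-n_2|$, offset by $|n_1-n_3|$.

So at most $2(\kappa+1)\lambda^2$ quadruples have a filling of norm at most $\kappa$. At least $\alpha\lambda^3$ must have one, which gives $\tau\ge c\lambda$. For large $\lambda$ this excludes $\tau=1$, and hence every smaller $\tau$. $\square$

**Proof of Theorem 4.** Only the coefficients $a_{1,1}a_{l,1}a_{l+1,k}^*$ with $l\ge n$ change, each by a phase. By Bessel's inequality,

$$\|b(f)-b(f')\|_2\le2\|f\|^2\sup_{l\ge n}|a_{l,1}|.$$

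The normalization is $c_{l1}=1/(\sqrt\pi\,|J_l'(\lambda_{l1})|)$. Cauchy–Schwarz on the support of $f$ gives

$$|a_{l,1}|\le\|f\|\,\frac{\max_{0\le s\le\rho}|J_l(\lambda_{l1}s)|}{|J_l'(\lambda_{l1})|}.$$

We use three classical facts [15]: $\lambda_{l1}=l+O(l^{1/3})$, $|J_l'(\lambda_{l1})|\asymp l^{-2/3}$, and Kapteyn's inequality $|J_l(ls)|\le q_s^{\,l}$ for $0\le s\le1$. Together they yield

$$\sup_{l\ge n}|a_{l,1}|\le\|f\|\,(q_\rho+o(1))^n.$$

By Pinsker's inequality, the total variation distance in model (2) is at most $\sqrt\tau\,\|b(f)-b(f')\|_2$. Absorbing the factor $2$ into the $o(1)$ term completes the proof. $\square$
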